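# A Short Proof of Finite Convergence of Subgradient Projections with Expanding Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Chen and Pajoohesh showed that the modified cyclic subgradient projection (MCSP) method with a repetitive control solves the convex feasibility problem in finitely many steps, given a Slater point and a technical condition linking the perturbations to the control. We give a short, self-contained proof of their theorem by summing one elementary inequality twice. The proof shows that, given a Slater point, the perturbations along a run that never becomes feasible must decay geometrically in the number of control windows, however long the windows are. As a consequence, the technical condition can be dropped when the perturbations have a divergent sum, as in the original method, and the window lengths grow subexponentially.

**Keywords.** Convex feasibility problem, subgradient projections, finite convergence, repetitive control, expanding controls, Slater condition.

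## 1 Introduction

Let $g_i:\mathbb{R}^n\to\mathbb{R}$, $i\in\mathcal{M}:=\{1,\ldots,m\}$, be convex functions. The *convex feasibility problem* asks for a point of

$$Q:=\{x\in\mathbb{R}^n\mid g(x)\le 0\},\qquad\text{where } g:=\max_{i\in\mathcal{M}}g_i. \tag{1}$$

The cyclic subgradient projection method [4] treats the constraints one at a time. De Pierro and Iusem [5] added a vanishing perturbation $\varepsilon_t$ to the constraint treated at step $t$. They proved that, under a Slater condition and an almost cyclic control, the resulting MCSP method reaches $Q$ in finitely many steps. Censor, Chen and Pajoohesh [3, Theorem 20] extended this to repetitive controls, in which the windows of iterations needed to visit all constraints may have unbounded lengths. They needed a further hypothesis, [3, Condition 19], and asked whether it can be weakened or removed.

The closest later work is by Kolobov, Reich and Zalas. They showed that the hypothesis cannot simply be deleted [6, Example 5.7]. They also gave a telescoping proof of finite convergence for a different method, whose perturbations are indexed by the number of corrections made [6, Theorem 4.7]. For the MCSP method itself, they treat bounded windows in [6, Remark 4.11]. In [7, Theorem 3.1] they allow perturbations that decrease more slowly than every geometric sequence, again with bounded windows. The only proof of the full theorem of [3] that we know of is the original one.

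That proof follows the distance from the iterates to the moving sets $\{g\le-\varepsilon_t\}$. Four lemmas, three of them taken from [5], and two corollaries produce a contraction factor that deteriorates with the window length. The factors of alternate windows are then multiplied and estimated by the inequality of arithmetic and geometric means.

We follow instead the *sum of the step sizes still to be taken*. Eventually this sum contracts by a fixed factor over every window, so the moving sets, the length-dependent estimates and the product of varying factors are not needed. The whole argument consists of Lemma 5 and the proof of Theorem 7.

The individual devices are known. Lemma 5 is the standard estimate for subgradient steps, and summing it at a Slater point is the perceptron argument, see [2, Section 2] and [6]. The bound (8) adapts an estimate in [3, Lemma 17], which follows [5]. Moving a point toward a Slater point is the usual route to an error bound, see [8] and [7, Lemma 2.1]. Linear rates are obtained from tails of series in, e.g., [1]. Our contribution is to sum Lemma 5 a second time, at a strictly feasible point close to the current iterate, which eliminates the window lengths.

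Section 2 describes the controls and Section 3 contains the proof. Section 4 applies it to the question raised in [3].

## 2 Control sequences and their windows

**Definition 1** *A sequence $\{i(t)\}_{t=0}^\infty$ in $\mathcal{M}$ is a **repetitive control** with respect to integers $0\le\tau_0<\tau_1<\cdots$ if it takes every value in $\mathcal{M}$ on each **window***

$$W_k:=\{\tau_k,\tau_k+1,\ldots,\tau_{k+1}-1\}.$$

*The **length** of $W_k$ is $C_k:=\tau_{k+1}-\tau_k$. The control is **expanding** if the lengths are unbounded.*

**Example 2** *Almost cyclic controls have constant $C_k$. Linearly increasing windows have $C_k=mk$ for $k\ge1$. Every sequence in which each index occurs infinitely often is repetitive with respect to suitable $\tau_k$.*

We assume nothing about the monotonicity or the limit of $\{C_k\}$, so all the controls admitted in [3, Theorem 20] are covered.

## 3 Finite convergence of the MCSP method with arbitrary window lengths

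We write [3, Algorithm 8] in terms of its step sizes $\lambda_t$.

**Algorithm 3 (MCSP with repetitive control)**

**Initialization:** Choose $x^0\in\mathbb{R}^n$, numbers $\beta_1,\beta_2\in(0,1)$, and a nonincreasing positive sequence $\varepsilon_t\to0$ with $\sum_t\varepsilon_t=\infty$.

**Iterative Step:** Choose $s^t\in\partial g_{i(t)}(x^t)$ and $\alpha_t\in[\beta_1,2-\beta_2]$, and set

$$x^{t+1}=x^t-\lambda_ts^t,\qquad
\lambda_t:=\begin{cases}\alpha_t\dfrac{g_{i(t)}(x^t)+\varepsilon_t}{\|s^t\|^2},&\text{if } g_{i(t)}(x^t)>0,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{2}$$

**Control Sequence:** $\{i(t)\}$ is as in Definition 1.

Call step $t$ *active* if $g_{i(t)}(x^t)>0$. Under the next condition, $s^t\neq0$ at such a step, because $x^t$ does not minimize $g_{i(t)}$.

**Condition 4 (Slater)** *There is a point $\hat x$ with $\eta:=-g(\hat x)>0$.*

We use the constants of [3]. Fix $T$ with $\varepsilon_T\le\eta$, and let $U$ be the closed ball with center $\hat x$ and radius $\|x^T-\hat x\|$. Let $R$ bound the norms of all subgradients of all $g_i$ on $U$. Such an $R$ exists because a finite convex function on $\mathbb{R}^n$ has bounded subgradients on compact sets [9, Theorem 24.7]. By the subgradient inequality, each $g_i$, and hence $g$, is $R$-Lipschitz on $U$.

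An iterate in $Q$ is never changed again, so finite convergence to a point of $Q$ just means that some iterate lies in $Q$. We may therefore assume $x^T\notin Q$ and define the positive numbers

$$M:=\frac{\|x^T-\hat x\|}{\eta},\qquad \gamma:=\frac{\beta_2}{8}\left(\frac{\beta_1}{MR}\right)^2,\qquad \delta_T:=\operatorname{dist}\big(x^T,\{g\le-\varepsilon_T\}\big). \tag{3}$$

From $\eta<g(x^T)-g(\hat x)\le RM\eta$ we get $MR>1$, so $\gamma<1/8$.

**Lemma 5** *For every $y\in\mathbb{R}^n$ and every $j\ge0$,*

$$\|x^{j+1}-y\|^2\le\|x^j-y\|^2+2\lambda_j\big(g(y)+\varepsilon_j\big). \tag{4}$$

**Proof.** This is trivial if $\lambda_j=0$. Otherwise, expand

$$\|x^{j+1}-y\|^2=\|x^j-y\|^2+2\lambda_j\langle s^j,y-x^j\rangle+\lambda_j^2\|s^j\|^2$$

and use $\langle s^j,y-x^j\rangle\le g(y)-g_{i(j)}(x^j)$ and $\lambda_j\|s^j\|^2\le2\big(g_{i(j)}(x^j)+\varepsilon_j\big)$. ■

Next is [3, Condition 19]. The index denoted there by $h_T(r)$ equals $\tau_{T+r+1}$.

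**Condition 6**

$$\liminf_{r\to\infty}\Bigg(\left(\frac{\varepsilon_{\tau_{T+r+1}}}{R\delta_T}\right)^{4/r}+\frac{2\gamma}{r}\sum_{\substack{\ell=0\\ \ell\text{ even}}}^{r-2}\frac1{C_{\ell+T}}\Bigg)>1. \tag{5}$$

The last assertion of the following theorem is [3, Theorem 20].

**Theorem 7** *Let Condition 4 hold and let $\{x^t\}$ be generated by Algorithm 3. Then either $\{x^t\}$ converges finitely to a point of $Q$, or*

$$\varepsilon_{\tau_k}=O\big((1+\gamma)^{-k}\big)\quad\text{as }k\to\infty. \tag{6}$$

*In particular, if Condition 6 holds, then $\{x^t\}$ converges finitely to a point of $Q$.*

**Proof.** Suppose that no iterate lies in $Q$. Then every window contains an active step, since otherwise the iterate would stay fixed throughout the window and satisfy all the constraints.

*First summation.* Take $y=\hat x$ in (4). The factor $g(\hat x)+\varepsilon_j$ is nonpositive for $j\ge T$, so $x^j\in U$ for $j\ge T$. The factor also tends to $-\eta$, so summing (4) gives $\sum_j\lambda_j<\infty$. Thus

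$$L_k:=\frac{R^2}{\beta_1}\sum_{j\ge\tau_k}\lambda_j\longrightarrow0. \tag{7}$$

Fix any $k$ so large that $\tau_k\ge T$ and $L_k\le\eta/4$. Put $t:=\tau_{k+1}$ and $b:=L_k-L_{k+1}>0$.

*One window.* Each active $j\in W_k$ satisfies $g_{i(j)}(x^j)+\varepsilon_j=\lambda_j\|s^j\|^2/\alpha_j\le b$. Hence $\varepsilon_t\le b$, and $g_{i(j)}(x^j)\le b$ for all $j\in W_k$, active or not. For these $j$ we also have $\|x^t-x^j\|\le R\sum_{p\in W_k}\lambda_p\le b/R$. Since every index occurs in $W_k$ and the $g_i$ are $R$-Lipschitz on $U$,

$$g(x^t)\le2b. \tag{8}$$

*Second summation.* Take $y=(1-\theta)x^t+\theta\hat x$ with $\theta:=4b/\eta\in(0,1]$. By convexity and (8), and because $x^t\in U$,

$$g(y)\le2b-\theta\eta=-2b,\qquad \|x^t-y\|\le\theta M\eta=4Mb.$$

So $g(y)+\varepsilon_j\le-b$ for all $j\ge t$, and summing (4) over these $j$ gives $2b\sum_{j\ge t}\lambda_j\le(4Mb)^2$. By (7) and (3),

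$$L_{k+1}\le\frac{8M^2R^2}{\beta_1}\,b\le\frac{L_k-L_{k+1}}{\gamma}.$$

Thus $L_{k+1}\le L_k/(1+\gamma)$ for all large $k$. As $\varepsilon_{\tau_{k+1}}\le b\le L_k$, this proves (6).

Finally, (6) excludes Condition 6. By (6), the first summand in (5) has upper limit at most $(1+\gamma)^{-4}\le(1+4\gamma)^{-1}$. The second is at most $\gamma$, because $C_k\ge1$. And $(1+4\gamma)^{-1}+\gamma<1$ for $0<\gamma<1/8$. ■

## 4 Consequences for expanding controls

Nothing in this section is needed for the proof above. We first clarify which controls Condition 6 admits.

**Remark 8** If $C_k\to\infty$, then Condition 6 fails: the second summand in (5) tends to $0$, and the first has upper limit at most $1$. So for nondecreasing lengths, which the proof in [3] uses, the condition admits only bounded windows.

For general lengths it does admit expanding controls. Let $\tau_0=0$, let $C_k=mk^2$ when $k$ is a power of $2$, and let $C_k=m$ otherwise. Put $\varepsilon_{\tau_k}=(k+1)^{-2}$ and interpolate linearly. The long windows make $\sum_t\varepsilon_t$ diverge, and the expression in (5) tends to $1+\gamma/m$. The first summation alone gives only $\sum_k\varepsilon_{\tau_k}<\infty$, which is no contradiction here. This is why we sum a second time.

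Theorem 7 also gives criteria that do not involve the iterates or the constants in (3), and that allow $C_k\to\infty$.

**Corollary 9** *Under Condition 4, every sequence generated by Algorithm 3 converges finitely to a point of $Q$ in each of the following cases:*

*(i) $\limsup_{k\to\infty}\varepsilon_{\tau_k}^{1/k}=1$;*

*(ii) $\lim_{k\to\infty}C_k^{1/k}=1$.*

**Proof.** Case (i) contradicts (6) directly. In case (ii), (6) and the root test would give

$$\sum_{t\ge\tau_0}\varepsilon_t\le\sum_{k\ge0}C_k\,\varepsilon_{\tau_k}<\infty,$$

contrary to the choice of $\{\varepsilon_t\}$. ■

Thus Condition 6 can be removed for linearly increasing windows, and for all windows of subexponential growth. The divergence of $\sum_t\varepsilon_t$ is used in case (ii), but not in case (i) or in Theorem 7.

That some restriction is necessary was shown in [6, Example 5.7]. The next example shows that the value $1$ can be neither lowered in (i) nor raised in (ii).

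**Example 10** Fix $q\in(0,1)$. On $\mathbb{R}$, let $g_1(x)=x$ and $g_2(x)=-x-1$, so that $Q=[-1,0]$ and Condition 4 holds. Let $\tau_0=0$ and $C_k=1+\lceil q^{-k}\rceil$. Use index $1$ at the first step of each window and index $2$ at its other steps. Put $\varepsilon_{\tau_k}=q^k$ and interpolate linearly. Each window contributes at least $q$ to $\sum_t\varepsilon_t$, so the series diverges.

Take $x^0=1$ and $\alpha_t=\beta_1=\beta_2=(1-q)/2$. If $x^{\tau_k}=q^k$, then the first step of $W_k$ leads to

$$q^k-\frac{1-q}{2}\,(q^k+q^k)=q^{k+1},$$

and the other steps of $W_k$ are inactive. By induction, all iterates are positive, so none lies in $Q$. Here $\varepsilon_{\tau_k}^{1/k}=q$ and $C_k^{1/k}\to1/q$, and $q$ may be arbitrarily close to $1$.
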